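\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bK}{\mathbb{K}}
\newcommand{\bU}{\mathbb{U}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\dl}{\delta}
\newcommand{\sg}{\sigma}
\newcommand{\lb}{\lambda}
\newcommand{\ve}{\varepsilon}
\newcommand{\vf}{\varphi}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dg}{dg}
\DeclareMathOperator{\cav}{cav}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
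\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title[Minimax Mean-Variance Hedging]{Minimax Mean-Variance Hedging of Options under Misspecified Volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We minimize the worst mean square hedging error over a uniform neighborhood of a reference volatility, when the claim and the strategies are functionals of the observed prices. The reference model is a multidimensional nondegenerate diffusion type process with bounded Lipschitz coefficients. For continuous path-dependent claims of at most exponential growth in the log-prices, a least favorable generalized model exists, and the minimax risk is the limit of a backward recursion built from concave envelopes. For claims with a continuous, time-integrable gamma, including calls in the Black--Scholes model, we solve the problem to leading order as the radius $\dl$ tends to zero. The risk is then $\dl^2$ times an integral of prices of American options on the absolute vega of the claim, and a feedback correction of the delta hedge attains it. If the market price of risk is zero, the same correction is asymptotically minimax for all even convex losses with Lipschitz derivative, and the delta hedge itself loses at most a factor $4$ in mean square. This factor is sharp.
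\end{abstract}

\maketitle

\section{Introduction, Motivation and Results}

A mean-variance hedge is computed from an estimated volatility. Starting from a confidence region for that estimate, Lazrieva and Toronjadze \cite{LT} (LT hereafter) arrived at a misspecified asset price model, whose Brownian form is
\begin{equation}\label{1.1}
 dX_t=\diag(X_t)\,dR_t,\qquad dR_t=(\sg^0_t+\dl h_t)(k_t\,dt+dw_t).
\end{equation}
Here $\sg^0$ is the reference volatility, $k$ is the market price of risk, and $h$ is an unknown predictable matrix with bounded entries. For a claim $H$ and initial capital $x$ they posed the problem
\begin{equation}\label{1.2}
 \text{minimize}\quad \sup_h E\Big(H-x-\int_0^T\theta_t'\,dR_t\Big)^2\quad\text{over all strategies }\theta .
\end{equation}
They solved it for one asset with $k=0$. In the general case they linearized it in $\dl$, showed that the hedge of the reference model solves the linearized problem, and left \eqref{1.2} open.

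Problem \eqref{1.2} can be read in two ways. In LT, $H$ and $\theta$ are fixed functions of $\omega$ and do not move when $h$ does. For an option, however, the payoff is a functional $H(X)$ of the misspecified price, and the hedger reacts to that price. This paper is about the second reading only. The answers differ already for $k=0$: we shall see that the reference hedge of a call is not minimax even to leading order.

Model \eqref{1.1} is a version of the uncertain volatility model of Avellaneda et al. \cite{ALP} and Lyons \cite{Ly}. Superhedging in it is well understood, also for small $\dl$ (see Fouque and Ren \cite{FR}). Less is known for the quadratic criterion. Tevzadze and Uzunashvili \cite{TU} treated one period. The closest work is that of Biagini et al. \cite{BMM}, who studied our problem for one asset, $k=0$ and a constant volatility band. They found the solution for special classes of claims, in which the process playing the role of gamma is deterministic, depends only on the realized variance, or is a step process with two steps. For other claims they gave bounds. A call belongs to none of these classes.

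Worst-case expected utility and related criteria were studied through Bellman--Isaacs equations by Ahn et al. \cite{AMS1}, \cite{AMS2}, Talay and Zheng \cite{TZ}, and Tevzadze and Toronjadze \cite{TT}, and through minimax duality by Denis and Kervarec \cite{DK}. Herrmann et al. \cite{HMS} obtained explicit corrections of the delta hedge when the band is replaced by a penalty. Bartl et al. \cite{BNP} computed the term of order $\dl$ in general robust problems. For quadratic hedging of a claim that is replicable in the reference model this term is zero, so the problem is decided at the order $\dl^2$.

In Section 2 the radius $\dl$ is fixed. We allow several assets, bounded Lipschitz path-dependent $\sg^0$ and $k$, and any continuous claim of at most exponential growth in the log-prices. The volatility must be nondegenerate throughout the neighborhood. Theorem \ref{t2.1} shows that the minimax risk $\rho_\dl(x)$ equals the classical mean-variance risk in a least favorable generalized model. It also obtains $\rho_\dl(x)$ from a recursion in which the hedger's control no longer appears. For bounded Lipschitz European claims, constant $\sg^0$ and $k=0$, Theorem \ref{t2.2} constructs feedback strategies whose risk is arbitrarily close to minimax.

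In Section 3 the neighborhood shrinks, as is customary in robust statistics, and the claim is assumed to have a gamma (condition (c.2)). Our main result is Theorem \ref{t3.1}. To describe it, take one asset and $k=0$. Let $v$, $\Delta$ and $\Gamma$ be the reference price, dollar delta and dollar gamma, and introduce the \emph{absolute vega}
\[
 \nu_t=E\Big[\int_t^T|\Gamma_s\sg_s^0|\,ds\,\Big|\,\cF_t\Big],
\]
computed in the reference model. For a Black--Scholes call this is the usual vega. Then
\begin{equation}\label{1.3}
 \rho_\dl(v_0)=2\dl^2\int_0^\infty\sup_\tau E(\nu_\tau-\alpha)^+\,d\alpha+o(\dl^2),
\end{equation}
where $\tau$ runs over stopping times. An asymptotically minimax strategy is obtained in three steps.

1) Find the martingale $M\ge\nu$ with the least second moment.

2) Write $D=M-\nu$ in the form $dD_t=|\Gamma_t\sg^0_t|\,dt+\vf_t\,dR_t$.

3) With current wealth $V_t$, invest the amount $\theta_t=\Delta_t+(V_t-v_t)\vf_t/D_t$.

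After a regularization of $\vf$ and $D$, this rule keeps the tracking error in the corridor $|V-v|\le\dl D$ under every alternative. The matching lower bound comes from a volatility that jumps between opposite edges of the band, at a rate fixed by $M$.

Theorem \ref{t3.2} compares \eqref{1.3} with the worst-case risk of the delta hedge. For $k=0$ the limiting ratio is at most $4$, and this constant cannot be lowered. For a Black--Scholes call the ratio always exceeds $1$.

Several tools are borrowed. Generalized controls and their compactness come from El Karoui et al. \cite{ENJ}, and were applied to misspecified coefficients in \cite{TT}. Realizing a concave envelope by splitting a martingale is the idea of Aumann and Maschler \cite{AM}; see Cardaliaguet \cite{Ca} for continuous time and Bouchard et al. \cite{BBC} for a related dual recursion in quantile hedging. Step 1) is the problem solved by the max-plus decomposition of El Karoui and Meziou \cite{EM}, which is closely related to the representation theorem of Bank and El Karoui \cite{BE}. The link between that problem and American options is also in \cite{EM}. What is new in Section 3 is the reduction of \eqref{1.2} to it, by means of the corridor strategy and the switching volatility. For the general theory of martingales and martingale problems we refer to Jacod and Shiryaev \cite{JS}.

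\section{Minimax Hedging on a Fixed Neighborhood}

\subsection{A financial market model}
There are $d$ stocks and a bond with price $1$. We work with the log-prices $p=(\ln X^1,\dots,\ln X^d)'$. Let $\cC$ be the space of continuous $\bR^d$-valued paths on $[0,T]$ starting at a given point $p_0$. Put $\|p\|_t=\sup_{s\le t}|p_s|$ and $\|p\|=\|p\|_T$. The letter $C$ denotes constants that may change from line to line.

A function $F$ on $\cC$, with values in a normed space, is called \emph{regular} if it is continuous and $|F(p)|\le Ce^{C\|p\|}$. Let $\bK$ be the set of $d\times d$-matrices with entries in $[-1,1]$. Throughout the paper $0\le\dl\le\dl_0$, where $\dl_0>0$, and the following condition holds.

\smallskip
(c.1) The functionals $\sg^0(t,p)$ and $k(t,p)$ are Borel, nonanticipative, bounded, and Lipschitz in $p$ uniformly in $t$. The matrices $(\sg^0+\dl_0h)^{-1}$ exist and are bounded uniformly in $t$, $p$ and $h\in\bK$. The claim $H=H(p)$ is regular.
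\smallskip

Let $\bU$ be the convex hull of $\{(h,hh'):h\in\bK\}$. For $u=(h,S)\in\bU$ put $c^0=\sg^0(\sg^0)'$ and
\[
 b=(\sg^0+\dl h)k,\qquad c=c^0+\dl\big(\sg^0h'+h(\sg^0)'\big)+\dl^2S,\qquad \lb=c^{-1/2}b .
\]
The coefficients $b$ and $c$ are affine in $u$, and $c$ is uniformly elliptic. Hence $c^{1/2}$ and $\lb$ are bounded and Lipschitz in $(p,u,\dl)$.

\begin{definition}
A (generalized) \emph{model} $\fm$ consists of a filtered probability space with the usual conditions, a $d$-dimensional Wiener process $w$ on it, and a predictable $\bU$-valued process $u$. Its prices are given by the unique solution of
\begin{equation}\label{2.1}
 dR_t=c_t^{1/2}(\lb_t\,dt+dw_t),\qquad dp_t=dR_t-\tfrac12\dg(c_t)\,dt ,
\end{equation}
where the coefficients are taken at $(t,p,u_t)$ and $\dg(c)$ is the vector of diagonal entries of $c$. The model is \emph{ordinary} if $u=(h,hh')$. We write $\fM_\dl$ for the class of all models and $\fM_\dl^o$ for the ordinary ones.
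\end{definition}

Up to a rotation of the Wiener process, the ordinary models are exactly the models \eqref{1.1} with $h$ in $\bK$. The filtration is arbitrary and $\cF_0$ need not be trivial, so these markets are in general incomplete.

We use the standard estimates for Lipschitz equations without further comment. In particular, $Ee^{m\|p\|}$ is bounded over all models for each $m$. Put $t_i=iT/n$. Given a model, let $u^n$ be a fixed point of $\bU$ on $[0,t_1]$, and on each later interval $(t_i,t_{i+1}]$ let it be the average of $u$ over $(t_{i-1},t_i]$. Then $u^n\to u$ in measure, so the corresponding solutions satisfy
\begin{equation}\label{2.2}
 E|F(p^n)-F(p)|^2\to0\quad\text{for every regular }F .
\end{equation}

For $p\in\cC$ and $u\in\bU$, denote by $p^{i,u}$ the random path that equals $p$ up to $t_i$, follows \eqref{2.1} with the constant control $u$ on $[t_i,t_{i+1}]$, and is stopped at $t_{i+1}$. Along this path put
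\[
 \zeta^{i,u}=\exp\Big(-\int_{t_i}^{t_{i+1}}\lb_t'\,dw_t-\frac12\int_{t_i}^{t_{i+1}}|\lb_t|^2dt\Big).
\]
Both depend continuously on $(p,u)$ in every $L^m$.

Let $\Theta(\fm)$ be the class of predictable processes $\theta$ (amounts invested) with $E\int_0^T|\theta_t|^2dt<\infty$. Put $G_t(\theta)=\int_0^t\theta_s'\,dR_s$ and
\[
 \cJ(\fm,\theta)=E\big(H(p)-x-G_T(\theta)\big)^2,\qquad J(\fm)=\inf_{\theta\in\Theta(\fm)}\cJ(\fm,\theta).
\]
Thus $J(\fm)$ is the risk of a hedger who knows the model and sees its whole filtration.

A strategy is \emph{simple} if it holds $\vartheta_j(p)$ shares on $(s_j,s_{j+1}]$, where $(s_j)$ is a finite deterministic grid and each $\vartheta_j$ is a bounded continuous function of the path up to $s_j$. Simple strategies form a vector space $\Theta_s$ and are admissible in every model. The \emph{minimax risk} is
\begin{equation}\label{2.3}
 \rho_\dl(x)=\inf_{\theta\in\Theta_s}\ \sup_{\fm\in\fM^o_\dl}\cJ(\fm,\theta).
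\end{equation}

\subsection{Generalized models and martingale densities}

\begin{proposition}\label{p2.1}
The laws of $p$ in the models $\fm\in\fM_\dl$ form a convex weakly compact set. Each of them is realized by a model whose filtration is generated by $p$. For every regular real $F$,
\begin{equation}\label{2.4}
 \sup_{\fM_\dl}EF(p)=\sup_{\fM^o_\dl}EF(p).
\end{equation}
\end{proposition}

\begin{proof}
The process $I_t=\int_0^tu_s\,ds$ lies in the compact set $\cI$ of Lipschitz paths that start at $0$ and have derivative in $\bU$ a.e. For $f\in C_c^\infty(\bR^d)$ put
\[
 M^f_t=f(p_t)-\int_0^t\Big[\big(b-\tfrac12\dg c\big)'\nabla f(p_s)+\tfrac12\tr\big(c\nabla^2f(p_s)\big)\Big]ds,
\]
with $b,c$ taken at $(s,p,\dot I_s)$. Since $c$ is invertible, a law on $\cC\times\cI$ comes from a model if and only if all $M^f$ are martingales in the canonical filtration.

Uniform convergence in $\cI$ implies weak$^*$ convergence of the derivatives, and $b,c$ are affine in $u$. So $M^f_t$ is a bounded continuous function of $(p,I)$. These laws therefore form a closed convex set, which is tight because the coefficients are bounded. This gives the first assertion.

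For the second, replace $u$ by its predictable projection on the augmented filtration of $p$. The projection is $\bU$-valued, and by affinity the resulting processes $M^f$ are martingales in that filtration.

To prove \eqref{2.4}, fix $n$ and define the regular functions $F_n=F$ and $F_i(p)=\max_uEF_{i+1}(p^{i,u})$. By conditioning, $EF(p^n)\le F_0$ in every model. In view of \eqref{2.2}, it suffices to approach the constant $F_0$ by ordinary models.

Each $u\in\bU$ is a finite convex combination of points $(h,hh')$. Switching rapidly between these points, we obtain deterministic step functions $h^j$ on $[t_i,t_{i+1}]$ with $\int_{t_i}^t(h^j,h^j(h^j)')\,ds\to(t-t_i)u$ uniformly. They can be chosen with rational values and switching times, hence from a fixed countable family. By the compactness argument above and uniqueness in law for the constant control, the paths driven by $h^j$ converge in law to $p^{i,u}$.

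Thus for each $p$ some member of the family gives $EF_{i+1}\ge F_i(p)-\ve$. The first such member is a Borel function of $p$. Using it on each interval yields an ordinary model with $EF(p)\ge F_0-n\ve$.
\end{proof}

Let $\cY(\fm)$ be the set of square-integrable martingales of the form
\begin{equation}\label{2.5}
 dY_t=-Y_{t-}\lb_t'\,dw_t+dY_t^\perp ,
\end{equation}
where $Y^\perp$ is a martingale strongly orthogonal to $w$. These are the signed martingale densities of mean-variance theory (see Schweizer \cite{Sch}), without normalization.

\begin{proposition}\label{p2.2}
A square-integrable martingale $Y$ belongs to $\cY(\fm)$ if and only if $E[Y_TG_T(\theta)]=0$ for all $\theta\in\Theta(\fm)$. Moreover,
\begin{equation}\label{2.6}
 J(\fm)=\max_{Y\in\cY(\fm)}E\big[2Y_T(H-x)-Y_T^2\big].
\end{equation}
\end{proposition}

\begin{proof}
Let $dY=\beta'dw+dY^\perp$ be the Galtchouk--Kunita--Watanabe decomposition. Then
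\[
 E[Y_TG_T(\theta)]=E\int_0^T\theta_t'c_t^{1/2}(\beta_t+Y_{t-}\lb_t)\,dt ,
\]
which gives the first assertion. Both sides of \eqref{2.6} equal the squared norm of the projection of $H-x$ on the orthogonal complement of the gains.
\end{proof}

\subsection{Solution of the minimax problem}
Denote by $\cav_y$ the smallest concave majorant in the variable $y\in\bR$. Define backwards in $i$
\begin{equation}\label{2.7}
\begin{gathered}
 U_n^n(p,y)=2yH(p)-y^2,\\
 g_i(p,y)=\max_{u\in\bU}EU^n_{i+1}\big(p^{i,u},y\zeta^{i,u}\big),\qquad U_i^n=\cav_yg_i .
\end{gathered}
\end{equation}
The function $U_i^n$ depends on $p$ only up to time $t_i$, so we write $U_0^n(y)$.

We check by induction that $g_i$ and $U_i^n$ are continuous and satisfy
\begin{equation}\label{2.8}
 -C\big(y^2+e^{C\|p\|_{t_i}}\big)\le g_i\le U_i^n\le Ce^{C\|p\|_{t_i}}-y^2/2 .
\end{equation}
The outer bounds hold for $U_n^n$. They pass from $U^n_{i+1}$ to $g_i$ because $1\le E(\zeta^{i,u})^2\le C$, and then to $U_i^n$ because the upper bound is concave. Continuity of $g_i$ follows from uniform integrability and compactness of $\bU$.

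By \eqref{2.8}, a supporting line of $U_i^n(p,\cdot)$ at $y$ has locally bounded coefficients. It therefore touches the graph of $g_i$ at locally bounded points $y_1\le y\le y_2$, and for some $\pi\in[0,1]$
\begin{equation}\label{2.9}
 y=\pi y_1+(1-\pi)y_2,\qquad U_i^n(p,y)=\pi g_i(p,y_1)+(1-\pi)g_i(p,y_2).
\end{equation}
Local boundedness gives upper semicontinuity of $U_i^n$. Translating $y_1$ and $y_2$ together gives lower semicontinuity. By measurable selection, $\pi,y_1,y_2$ and a maximizer in \eqref{2.7} can be chosen as Borel functions of $(p,y)$.

\begin{theorem}\label{t2.1}
Under condition {\rm(c.1)}, for every $x\in\bR$,
\begin{equation}\label{2.10}
 \rho_\dl(x)=\max_{\fm\in\fM_\dl}J(\fm)=\lim_{n\to\infty}\ \max_{y\in\bR}\big[U_0^n(y)-2xy\big].
\end{equation}
\end{theorem}

\begin{proof}
1. For $\theta\in\Theta_s$ the squared error is a regular functional of $p$. By \eqref{2.4} we may replace $\fM^o_\dl$ by $\fM_\dl$ in \eqref{2.3}. The risk is convex in $\theta$, and it is affine and continuous in the law of $p$, which ranges over a convex compact set. The minimax theorem of Fan \cite{Fan} gives a model $\fm^*$ with
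\[
 \rho_\dl(x)=\inf_{\theta\in\Theta_s}\cJ(\fm^*,\theta).
\]
By Proposition \ref{p2.1} we may assume that its filtration is generated by $p$. Then simple strategies are dense in $\Theta(\fm^*)$, so $\rho_\dl(x)=J(\fm^*)$. Also $J(\fm)\le\rho_\dl(x)$ for every $\fm\in\fM_\dl$, because $\Theta_s\subset\Theta(\fm)$. This proves the first equality.

2. Write $W_n=\max_y[U_0^n(y)-2xy]$. We show that $W_n\le\rho_\dl(x)$. Fix $y$ and take a Wiener process together with independent uniform variables, the $i$-th of which is revealed at $t_i$, $0\le i<n$. Start from $Y_{0-}=y$.

At time $t_i$ let $Y$ jump from $Y_{t_i-}$ to one of the two points in \eqref{2.9}, with probabilities $\pi$ and $1-\pi$. On $(t_i,t_{i+1}]$ use the maximizer $u$ for $g_i(p,Y_{t_i})$. Between the jumps let $dY=-Y\lb'dw$. Then
\begin{gather*}
 E\big[g_i(p,Y_{t_i})\,\big|\,\cF_{t_i-}\big]=U_i^n(p,Y_{t_i-}),\\
 E\big[U^n_{i+1}(p,Y_{t_{i+1}-})\,\big|\,\cF_{t_i}\big]=g_i(p,Y_{t_i}).
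\end{gather*}
The first identity and \eqref{2.8} show inductively that $EY_{t_i}^2<\infty$. The jumps have conditional mean zero, so $Y\in\cY(\fm)$ and $EY_T=y$. The two identities give $E[2Y_TH-Y_T^2]=U_0^n(y)$. By \eqref{2.6},
\[
 U_0^n(y)-2xy\le J(\fm)\le\rho_\dl(x).
\]

3. Conversely, take any model and a maximizer $Y$ in \eqref{2.6}. Let $p^n,R^n,\lb^n$ correspond to the step control $u^n$. Keeping $Y_0$ and $Y^\perp$, define $Y^n$ by \eqref{2.5} with $\lb^n$ in place of $\lb$. The processes $\lb^n$ are bounded and converge to $\lb$ in measure, so Gronwall's inequality gives $Y_T^n\to Y_T$ in $L^2$.

Let $\cG_i$ be generated by $\cF_{t_i}$ and the increments of $w$ on $[t_i,t_{i+1}]$. Let $\zeta_i$ be the stochastic exponential of $-\int(\lb^n)'dw$ over this interval. We claim that
\begin{equation}\label{2.11}
 E\big[Y^n_{t_{i+1}}\,\big|\,\cG_i\big]=Y^n_{t_i}\zeta_i .
\end{equation}
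Indeed, on this interval $u^n$ is $\cF_{t_i}$-measurable. So $p^n$ and $\lb^n$ are adapted to the filtration generated by $\cF_{t_i}$ and $w$. Let $\chi$ be bounded and $\cG_i$-measurable. Solving a linear backward equation with bounded coefficients in that filtration (see \cite{EPQ}), we get
\[
 \chi=E[\zeta_i\chi\,|\,\cF_{t_i}]+\int_{t_i}^{t_{i+1}}\theta_t'\,dR^n_t
\]
with square-integrable $\theta$. Proposition \ref{p2.2} now yields $E[Y^n_{t_{i+1}}\chi]=E[Y^n_{t_i}\zeta_i\chi]$, which is \eqref{2.11}.

The path $p^n$ up to $t_{i+1}$ is $\cG_i$-measurable and $U^n_{i+1}$ is concave in $y$. Hence Jensen's inequality and \eqref{2.7} give
\[
 EU^n_{i+1}(p^n,Y^n_{t_{i+1}})\le EU^n_{i+1}(p^n,Y^n_{t_i}\zeta_i)\le EU_i^n(p^n,Y^n_{t_i}).
\]
Iterating, and using concavity once more at time $0$, we obtain
\[
 E\big[2Y^n_T(H(p^n)-x)-(Y_T^n)^2\big]\le U_0^n(EY_0)-2xEY_0\le W_n .
\]
By \eqref{2.2} the left side tends to $J(\fm)$. Taking $\fm=\fm^*$ gives $\rho_\dl(x)\le\liminf_nW_n$.
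\end{proof}

\begin{remark}
By the first equality in \eqref{2.10}, no larger class of admissible strategies lowers the worst-case risk over $\fM_\dl$. Conversely, any rule that is admissible in every model, simple or not, gives an upper bound for $\rho_\dl(x)$ through its worst-case risk over $\fM_\dl$.
\end{remark}

\subsection{European claims. Construction of robust strategies}
In this subsection $\sg^0$ is constant and $k=0$. Then $\zeta^{i,u}=1$. For $H=f(p_T)$, the recursion \eqref{2.7} alternates a time step for the Black--Scholes--Barenblatt equation, in which $y$ is a parameter, with a concave envelope in $y$.

Put $\cL^c=\frac12\tr(c\nabla_q^2)-\frac12\dg(c)'\nabla_q$. Call a smooth function $\Psi(t,q,y)$ on $[0,T]\times\bR^d\times\bR$ a \emph{concave supersolution} if
\begin{gather*}
 \Psi_t+\max_{u\in\bU}\cL^{c(u)}\Psi\le0,\qquad \Psi_{yy}<0,\qquad \Psi(T,q,y)\ge2yf(q)-y^2,\\
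 -C(1+y^2)\le\Psi\le C-y^2/C .
\end{gather*}
Let $\Psi^*(t,q,x)=\max_y[\Psi(t,q,y)-2xy]$, and let $y(t,q,x)$ be the maximizer.

\begin{theorem}\label{t2.2}
Let $\sg^0$ be constant, $k=0$, and $H=f(p_T)$ with $f$ bounded and Lipschitz. For every concave supersolution $\Psi$ the feedback rule
\begin{equation}\label{2.12}
 \theta_t=\tfrac12(\nabla_q\Psi_y)\big(t,p_t,y(t,p_t,V_t)\big),\qquad V_t=x+G_t(\theta),
\end{equation}
is admissible in every model, and $\cJ(\fm,\theta)\le\Psi^*(0,p_0,x)$. The infimum of these bounds over $\Psi$ is $\rho_\dl(x)$.
\end{theorem}

\begin{proof}
1. The functions $y(\cdot)$ and $\Psi^*$ are smooth by the implicit function theorem. So $V$ is well defined up to a possible explosion time. We have $\Psi_t^*=\Psi_t$, $\nabla_q\Psi^*=\nabla_q\Psi$ and $\Psi^*_x=-2y$. Differentiating the identity $\Psi_y=2x$ gives, for every vector $\theta$,
\begin{multline*}
 \nabla_q^2\Psi^*+\nabla_q\Psi^*_x\,\theta'+\theta(\nabla_q\Psi_x^*)'+\Psi^*_{xx}\theta\theta'\\
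 =\nabla^2_q\Psi-\Psi_{yy}^{-1}(\nabla_q\Psi_y-2\theta)(\nabla_q\Psi_y-2\theta)' .
\end{multline*}
Under \eqref{2.12} the last term vanishes. By It\^o's formula the drift of $\Psi^*(t,p_t,V_t)$ is then $\Psi_t+\cL^{c_t}\Psi\le0$.

Since $\Psi^*(t,q,x)\ge x^2/C-C$, the second moments of the local martingale $V$ are bounded along a localizing sequence. Hence there is no explosion and $\theta\in\Theta(\fm)$. Finally $\Psi^*(T,q,x)\ge(f(q)-x)^2$, and Fatou's lemma gives the bound.

2. Let $\rho(s,q,x)$ be the minimax risk for horizon $s\le T+1$ and initial point $q$. By Theorem \ref{t2.1}, $\sqrt\rho$ is the supremum over models of the $L^2$-distance from $f(q+p_s-p_0)-x$ to the space of gains. The processes $R$ and $p-p_0$ do not depend on the initial point. As $R$ is a martingale, trading on $(s,T+1]$ does not reduce this distance, so the same space of gains serves for all $s$.

It follows that $\sqrt\rho$ is Lipschitz in $(q,x)$ and $\frac12$-H\"older in $s$, with $\rho(0,q,x)=(f(q)-x)^2$. Also $\rho$ is convex in $x$ and $\rho\le(|x|+\sup|f|)^2$. Therefore
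\[
 U(s,q,y)=\inf_x\big[\rho(s,q,x)+2xy\big]
\]
is continuous and concave in $y$, satisfies $\rho=\max_y[U-2xy]$, and
\begin{equation}\label{2.13}
 2yf(q)-y^2-C\sqrt s\,|y|\le U(s,q,y)\le C-y^2/2 .
\end{equation}

In the present case the functions \eqref{2.7} lie between $-2y^2-C$ and $C-y^2/2$, uniformly in $n$. By \eqref{2.10} their conjugates converge, and so they converge pointwise to $U$. Keeping $u$ constant and dropping the envelopes in the first steps of \eqref{2.7}, we get in the limit
\begin{equation}\label{2.14}
 U(s+s',q,y)\ge EU\big(s,\,q+c^{1/2}w_{s'}-\tfrac12\dg(c)s',\,y\big),\qquad c=c(u).
\end{equation}
This holds first for rational $s'/s$, and then for all $s,s'$ by continuity.

Let $m_\ve$ be a smooth probability density with compact support in the set $\{0<s<\ve,\ |\bar q|<\ve,\ |\bar y|<\ve\}$, and put
\[
 U^\ve(t,q,y)=\int U(T-t+s,q+\bar q,y+\bar y)\,m_\ve(s,\bar q,\bar y)\,ds\,d\bar q\,d\bar y-\ve y^2 .
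\]
This function is smooth and $U^\ve_{yy}\le-2\ve$. By \eqref{2.14}, $U^\ve_t+\cL^{c(u)}U^\ve\le0$ for all $u$. By \eqref{2.13},
\[
 U^\ve(T,q,y)\ge2yf(q)-y^2-\eta(1+y^2),\qquad \eta=C\sqrt\ve .
\]
Hence $\Psi(t,q,y)=(1+\eta)\big[U^\ve(t,q,y/(1+\eta))+\eta\big]$ is a concave supersolution. Continuity of $U$ and \eqref{2.13} give $\Psi^*(0,p_0,x)\to\rho_\dl(x)$ as $\ve\to0$.
\end{proof}

\noindent{\bf A call with a closed-form minimax risk.}
Let $d=1$, $k=0$, $\sg^0=\sg>\dl$ and $H=(X_T-K)^+$, and suppose that $X_0=Ke^{(\sg^2-\dl^2)T/2}$. Let $v_t^\pm$ and $\Delta_t^\pm$ be the Black--Scholes price and dollar delta for the volatility $\sg\pm\dl$, and let $\cN$ be the standard normal distribution function. Then
\[
 \rho_\dl(x)=\xi^2,\qquad \xi=\Big|x-\frac{v_0^++v_0^-}2\Big|+K\Big(\cN(\dl\sqrt T)-\frac12\Big).
\]

Indeed, as a function of the price, $v_t^+-v_t^-$ is largest where the two deltas agree. This happens at $Ke^{(\sg^2-\dl^2)(T-t)/2}$, where the difference equals $K(2\cN(\dl\sqrt{T-t})-1)$. So $v_t^+-v_t^-\le v_0^+-v_0^-$ and $\xi=\max_\pm|x-v_0^\pm|$. The two constant volatilities $\sg\pm\dl$ give $\rho_\dl(x)\ge\xi^2$.

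For the converse fix $\eta>0$ and put
\[
 \beta^+=V-v^++\xi+\eta,\qquad \beta^-=v^--V+\xi+\eta,\qquad \theta=\frac{\beta^-\Delta^++\beta^+\Delta^-}{\beta^++\beta^-}\,.
\]
The denominator does not involve $V$ and is at least $2\eta$. In every model, convexity of the call price shows that
\[
 d\beta^\pm-\beta^\pm\,\frac{\Delta^--\Delta^+}{\beta^++\beta^-}\,dR
\]
is the differential of an increasing process. Since $\beta_0^\pm>0$, both processes stay positive. Thus $\theta$ is admissible and $|H-V_T|\le\xi+\eta$. \qed

\section{Minimax Hedging on Shrinking Neighborhoods}

\subsection{Basic model. Absolute vega}
We return to general $\sg^0$ and $k$, and add a condition on the claim. Write $|A|_1=\sum_{i,j}|A_{ij}|$.

\smallskip
(c.2) There are a number $v_0$ and Borel nonanticipative functionals $\Delta(t,p)$ (a vector) and $\Gamma(t,p)$ (a symmetric matrix), not depending on $\dl$, such that in every model $\Delta\in\Theta(\fm)$ and $H=v_T$, where
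\begin{equation}\label{3.1}
 v_t=v_0+\int_0^t\Delta_s'\,dR_s+\frac12\int_0^t\tr\big[\Gamma_s(c_s-c^0_s)\big]ds .
\end{equation}
Moreover, $\Gamma(t,\cdot)$ is continuous and $|\Gamma(t,p)|_1\le\kappa(t)e^{C\|p\|}$ with $\int_0^T\kappa(t)\,dt<\infty$.
\smallskip

\begin{remark}
Relation \eqref{3.1} is the familiar formula for the error of a delta hedge (see \cite{Ly}). The process $v$ is observable, since $c_t\,dt=d\langle R\rangle_t$. If $\sg^0$ is constant and $H$ is a Lipschitz function of $X_T$, then (c.2) follows from It\^o's formula for the Black--Scholes price. In that case $\Delta^i=X^i\partial_iv$, $\Gamma^{ij}=X^iX^j\partial_{ij}v$ and $\kappa(t)=C(T-t)^{-1/2}$. Path-dependent examples appear in the proof of Theorem \ref{t3.2}.
\end{remark}

Fix $z\in\bR$ and take the initial capital $x=v_0+\dl z$. For $V=x+G(\theta)$, the normalized tracking error $e(\theta)=(v-V)/\dl$ satisfies
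\begin{equation}\label{3.2}
\begin{gathered}
 e_t=-z+\int_0^ta_s\,ds+\dl^{-1}G_t(\Delta-\theta),\\
 a=\tr(\Gamma\sg^0h')+\tfrac\dl2\tr(\Gamma S).
\end{gathered}
\end{equation}
Thus $\cJ(\fm,\theta)=\dl^2Ee_T^2$. Put
\[
 \gamma=|\Gamma\sg^0|_1=\max_{h\in\bK}\tr(\Gamma\sg^0h'),\qquad \gamma^\dl=\gamma+\tfrac{\dl d}2|\Gamma|_1 .
\]
Then $|a|\le\gamma^\dl$ in every model.

On the space of any model, let $p^0,R^0,\lb^0$ be given by \eqref{2.1} with $\dl=0$. Their law is always the same, and we call it the \emph{basic model}. Put $Z^\fm=\cE(-\int\lb'dw)$ and $Z=\cE(-\int(\lb^0)'dw)$. Uniformly over $\fM_\dl$, the quantities $\|p-p^0\|$, $\|R-R^0\|$ and $|Z^\fm_T-Z_T|$ are $O(\dl)$ in every $L^m$. Hence along any sequence of models with $\dl\to0$ the pair $(p,p^0)$ converges in law to $(p^0,p^0)$. By uniform integrability, for all $m$,
\begin{equation}\label{3.3}
 \lim_{\dl\to0}\ \sup_{\fM_\dl}E|F(p)-F(p^0)|^m=0\quad\text{for every regular }F .
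\end{equation}
By (c.2) and dominated convergence, this applies to $F(p)=(\Gamma\sg^0)(\cdot,p)$ with values in $L^1[0,T]$.

In the basic model we use the augmented filtration of $w$, which is also that of $p^0$. Let $dQ=Z_T\,dP$, and put
\[
 \wt Z_t=E^Q[Z_T|\cF_t],\qquad B_t=\int_0^t\gamma(s,p^0)\,ds,\qquad \nu_t=E^Q[B_T-B_t|\cF_t].
\]
The \emph{absolute vega} $\nu$ is a continuous $Q$-supermartingale, and $\sup_t\nu_t$ has moments of all orders.

\subsection{The limit optimization problem}
In the basic model consider the set
\[
 \Xi=\big\{\xi\in L^2(P):\ E^Q\xi\ge\nu_0+|z|,\ \ E^Q[\xi|\cF_t]\ge\nu_t\ \text{ for all }t\le T\big\}.
\]
It is closed and convex, and it contains $|z|+B_T$. Denote by $\xi^*$ its element of least $L^2(P)$-norm. Define the American option prices
\[
 \Phi(\alpha)=\sup_{\tau\le T}E^Q(\nu_\tau-\alpha\wt Z_\tau)^+,\qquad \alpha\ge0 .
\]
The next proposition is a discrete, weighted form of the running maximum representation of \cite{BE}, \cite{EM}. We prove the version that we need.

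\begin{proposition}\label{p3.1}
For each $n=2^m$ there are $\cF_{t_i}$-measurable variables $0\le A_0\le\dots\le A_{n-1}=:A$ such that $\xi^n:=Z_TA\to\xi^*$ in $L^2(P)$ and
\begin{equation}\label{3.4}
 E^Q\Big[|z|\psi(A_0)+\sum_{i<n}\psi(A_i)(B_{t_{i+1}}-B_{t_i})\Big]=E^Q[\xi^n\psi(A)]
\end{equation}
for every nondecreasing Lipschitz $\psi$ with $\psi(0)=0$. Moreover, $E^Q\xi^*=\nu_0+|z|$ and
\begin{equation}\label{3.5}
 E(\xi^*)^2=2\int_0^\infty\max\big\{\Phi(\alpha),\ \nu_0+|z|-\alpha\wt Z_0\big\}\,d\alpha .
\end{equation}
\end{proposition}

\begin{proof}
Put $\bar\nu_i=\nu_{t_i}+|z|I_{\{i=0\}}$. We construct backwards $\cF_{t_i}$-measurable variables $L_i\ge0$, starting from $L_n=0$, such that $L_i^*=\max_{j\ge i}L_j$ satisfies
\begin{equation}\label{3.6}
 E^Q[Z_TL_i^*\,|\,\cF_{t_i}]=\bar\nu_i .
\end{equation}
Suppose this is done for $i+1$. Computed with a regular conditional distribution, the function $l\mapsto E^Q[Z_T(l\vee L^*_{i+1})|\cF_{t_i}]$ is continuous, nondecreasing and unbounded. At $l=0$ it equals $E^Q[\nu_{t_{i+1}}|\cF_{t_i}]\le\bar\nu_i$. Let $L_i$ be the least $l\ge0$ at which it equals $\bar\nu_i$.

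We have $L_i\wt Z_{t_i}\le\bar\nu_i$ and $E[Z_T^2|\cF_t]=Z_t\wt Z_t\ge Z_t^2$. Hence $E(Z_TL_i)^2\le E\bar\nu_i^2<\infty$.

Put $A_i=\max_{j\le i}L_j$ and $A_{-1}=0$. Since $A=A_{i-1}\vee L_i^*$, relation \eqref{3.6} gives
\begin{equation}\label{3.7}
 E^Q[\xi^n|\cF_{t_i}]\ge\bar\nu_i,\quad\text{with equality on }\{A_i>A_{i-1}\}\text{ and for }i=0 .
\end{equation}
Let $\Xi^n$ be the set of $\xi\in L^2(P)$ with $E^Q[\xi|\cF_{t_i}]\ge\bar\nu_i$ for $0\le i\le n$. For $\xi\in\Xi^n$,
\begin{equation}\label{3.8}
 E^Q[\xi\psi(A)]\ge\sum_{i<n}E^Q\big[\bar\nu_i\big(\psi(A_i)-\psi(A_{i-1})\big)\big],
\end{equation}
and by \eqref{3.7} equality holds for $\xi=\xi^n$. Summation by parts turns the right side of \eqref{3.8} into the left side of \eqref{3.4}. This proves \eqref{3.4}.

Taking $\psi(l)=l$ in \eqref{3.8}, we get $E[\xi\xi^n]\ge E(\xi^n)^2$ on $\Xi^n$. So $\xi^n$ is the element of least norm in $\Xi^n$. By continuity of paths, the closed convex sets $\Xi^n$ decrease to $\Xi$. Therefore $\xi^n\to\xi^*$ in $L^2(P)$, and $E^Q\xi^*=\bar\nu_0$.

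It remains to prove \eqref{3.5}. We have
\[
 E(\xi^n)^2=E^Q[Z_TA^2]=2\int_0^\infty E^Q(\xi^n-\alpha Z_T)^+d\alpha .
\]
By \eqref{3.7} and Jensen's inequality, the integrand is at least $E^Q(\bar\nu_j-\alpha\wt Z_{t_j})^+$ for every stopping index $j\in\{0,\dots,n\}$. For $j=\min\{i:A_i>\alpha\}\wedge n$, the equality in \eqref{3.7} gives
\[
 E^Q(\xi^n-\alpha Z_T)^+=E^Q\big[(\xi^n-\alpha Z_T)I_{\{j<n\}}\big]=E^Q\big[(\bar\nu_j-\alpha\wt Z_{t_j})I_{\{j<n\}}\big].
\]
So the integrand is the value of the discrete stopping problem. Since $\cF_0$ is trivial and $\nu,\wt Z$ are continuous, this value increases to the integrand of \eqref{3.5}. Monotone convergence completes the proof.
\end{proof}

\subsection{Corridor strategies}
Call a functional of $(t,p)$ \emph{elementary} if, on each interval $(s_j,s_{j+1}]$ of a finite deterministic grid, it equals a bounded continuous function of the path up to $s_j$.

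\begin{definition}
Let $\vf$ be elementary and $\bR^d$-valued, and let $\eta>0$. Put
\[
 F_t=|z|+\int_0^t\gamma^\dl(s,p)\,ds+\int_0^t\vf_s'\,dR_s,\qquad D_t=\eta+F_t+\max_{s\le t}F_s^- .
\]
The \emph{corridor strategy} with parameters $(\vf,\eta)$ is the feedback rule
\begin{equation}\label{3.9}
 \theta_t=\Delta_t+\frac{V_t-v_t}{D_t}\,\vf_t,\qquad V_t=x+G_t(\theta).
\end{equation}
\end{definition}

The rule uses only observed prices. Since $D\ge\eta$, the equation for $V-v$ is linear with a bounded coefficient, and it has a unique solution in every model.

The basic model is complete and $E^Q(\xi^*-B_T)=|z|$. So there is a predictable $\vf^*$ with $E\int_0^T|\vf_t^*|^2dt<\infty$ and $\xi^*-B_T=|z|+\int_0^T(\vf_t^*)'dR_t^0$. Taking conditional expectations under $Q$, we find
\begin{equation}\label{3.10}
 D_t^*:=|z|+B_t+\int_0^t(\vf_s^*)'\,dR_s^0=E^Q[\xi^*|\cF_t]-\nu_t\ge0 .
\end{equation}

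\begin{proposition}\label{p3.2}
Every corridor strategy is admissible and satisfies $|e_t|\le D_t$, $0\le t\le T$, in every model. The parameters can be chosen depending on $\dl$, with $\vf\to\vf^*$ and $\eta\to0$, so that
\begin{equation}\label{3.11}
 \lim_{\dl\to0}\ \sup_{\fM_\dl}E(D_T-\xi^*)^2=0 .
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{3.2} and \eqref{3.9}, $de=a\,dt+(e/D)\vf'dR$. Writing $\Lambda_t=\max_{s\le t}F_s^-$, we obtain
\[
 d(D\pm e)=(D\pm e)\,D^{-1}\vf'\,dR+(\gamma^\dl\pm a)\,dt+d\Lambda .
\]
The last two terms are increasing, and $D_0\pm e_0\ge\eta$. Variation of constants shows that $D\pm e>0$. In particular $|\theta-\Delta|\le\dl|\vf|$, so $\theta\in\Theta(\fm)$.

Let $D^0$ be defined like $D$, but from $p^0$, $R^0$ and $\gamma$. By \eqref{3.10},
\[
 |D^0_T-\xi^*|\le\eta+2\sup_t\Big|\int_0^t(\vf(s,p^0)-\vf_s^*)'\,dR_s^0\Big| .
\]
Elementary functionals of $p^0$ are dense among the square-integrable predictable processes of the basic model. So we can choose $(\vf^j,\eta_j)\to(\vf^*,0)$ with $\|D_T^0-\xi^*\|_{L^2}\le1/j$.

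For fixed $j$, \eqref{3.3} and the estimate for $R-R^0$ show that $\|D_T-D_T^0\|_{L^2}\to0$ uniformly over $\fM_\dl$. Choose $\dl_j\downarrow0$ such that this norm is at most $1/j$ for $\dl\le\dl_j$. Using $(\vf^j,\eta_j)$ for $\dl\in(\dl_{j+1},\dl_j]$ gives \eqref{3.11}.
\end{proof}

\subsection{Least favorable alternatives. The asymptotic minimax theorem}
We consider the loss $\ell(e)=e^2$. If $k=0$, we also allow any even convex function $\ell$ with Lipschitz derivative. Such losses will be called \emph{admissible}.

\begin{proposition}\label{p3.3}
For every admissible loss,
\[
 \liminf_{\dl\to0}\ \sup_{\fm\in\fM_\dl^o}\ \inf_{\theta\in\Theta(\fm)}E\ell(e_T(\theta))\ge E\ell(\xi^*).
\]
\end{proposition}

\begin{proof}
Put $\psi=\ell'$. Either $\psi$ is linear or $Z^\fm\equiv1$. In both cases $\psi(Z_T^\fm l)=Z_T^\fm\psi(l)$ for all $l$.

Fix $n=2^m$ and an elementary $\bK$-valued functional $\wh h$. Fix also bounded continuous functionals $0\le\wh A_0\le\dots\le\wh A_{n-1}=:\wh A$, where $\wh A_i$ depends on the path up to $t_i$. We build an ordinary model, interval by interval, with
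\begin{equation}\label{3.12}
 h_t=\epsilon_i\,\wh h(t,p),\qquad t\in(t_i,t_{i+1}],\quad \epsilon_i\in\{-1,1\}.
\end{equation}
Choose $\epsilon_0$ with $-\epsilon_0z=|z|$. At time $t_i$, $1\le i<n$, reveal a new independent uniform variable and use it to put $\epsilon_i=-\epsilon_{i-1}$ with conditional probability
\[
 \frac12\Big(1-\frac{\psi(\wh A_{i-1})}{\psi(\wh A_i)}\Big)\qquad(0/0:=1),
\]
and $\epsilon_i=\epsilon_{i-1}$ otherwise.

Define $N_t=\epsilon_i\psi(\wh A_i)$ on $[t_i,t_{i+1})$ and $N_T=N_{T-}$. By the choice of the switching probabilities, $N$ is a bounded pure jump martingale. Hence $Y=Z^\fm N$ belongs to $\cY(\fm)$. By Proposition \ref{p2.2} and \eqref{3.2}, for every $\theta\in\Theta(\fm)$,
\begin{align*}
 E[Y_Te_T]&=|z|\psi(\wh A_0)+E\Big[Z_T^\fm\int_0^TN_ta_t\,dt\Big]\\
 &=|z|\psi(\wh A_0)+E\Big[Z^\fm_T\sum_{i<n}\psi(\wh A_i)\int_{t_i}^{t_{i+1}}\tr(\Gamma\sg^0\wh h')\,dt\Big]+O(\dl).
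\end{align*}
This expression does not depend on $\theta$. The tangent inequality for $\ell$ at the point $\epsilon_{n-1}Z^\fm_T\wh A$ reads
\[
 \ell(e_T)\ge\ell(Z_T^\fm\wh A)+Y_Te_T-(Z_T^\fm)^2\wh A\,\psi(\wh A).
\]
Take expectations and let $\dl\to0$, using \eqref{3.3}. The lower limit in the statement is at least
\begin{multline}\label{3.13}
 E\ell(Z_T\wh A)-E^Q\big[Z_T\wh A\,\psi(\wh A)\big]\\
 +E^Q\Big[|z|\psi(\wh A_0)+\sum_{i<n}\psi(\wh A_i)\int_{t_i}^{t_{i+1}}\tr(\Gamma\sg^0\wh h')\,dt\Big],
\end{multline}
where all functionals are now taken at $p^0$.

Let $\wh h$ tend in measure to the matrix of signs of the entries of $\Gamma\sg^0$. By dominated convergence the time integrals tend in $L^2$ to $B_{t_{i+1}}-B_{t_i}$. Let also $Z_T\wh A_i\to Z_TA_i$ in $L^2$, with $A_i$ from Proposition \ref{p3.1}. This is possible because bounded continuous functionals are dense in $L^2(\cF_{t_i},Z_T^2\,dP)$, and the ordering is restored by taking positive parts and running maxima.

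In the limit the last two terms of \eqref{3.13} cancel by \eqref{3.4}, and $E\ell(\xi^n)$ remains. Now let $n\to\infty$.
\end{proof}

Combining the two bounds gives the main result.

\begin{theorem}\label{t3.1}
Under conditions {\rm(c.1)} and {\rm(c.2)}, for every $z\in\bR$,
\begin{equation}\label{3.14}
 \lim_{\dl\to0}\frac{\rho_\dl(v_0+\dl z)}{\dl^2}=E(\xi^*)^2=2\int_0^\infty\max\big\{\Phi(\alpha),\ \nu_0+|z|-\alpha\wt Z_0\big\}\,d\alpha .
\end{equation}
The corridor strategies $\theta^\dl$ of Proposition $\ref{p3.2}$ are asymptotically minimax: for every admissible loss,
\begin{equation}\label{3.15}
 \lim_{\dl\to0}\sup_{\fM_\dl}E\ell(e_T(\theta^\dl))=\lim_{\dl\to0}\ \sup_{\fm\in\fM_\dl^o}\ \inf_{\theta\in\Theta(\fm)}E\ell(e_T(\theta))=E\ell(\xi^*).
\end{equation}
In particular, if $k=0$, one family of strategies is asymptotically minimax for all even convex losses with Lipschitz derivative.
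\end{theorem}

\begin{proof}
By Proposition \ref{p3.2}, $\ell(e_T(\theta^\dl))\le\ell(D_T)$. As $\ell'$ is Lipschitz, \eqref{3.11} shows that $E\ell(D_T)\to E\ell(\xi^*)$ uniformly over the models. For each $\dl$, the second expression in \eqref{3.15} does not exceed the first. So Proposition \ref{p3.3} gives \eqref{3.15}.

For $\ell(e)=e^2$, Theorem \ref{t2.1} places $\dl^{-2}\rho_\dl(v_0+\dl z)$ between these two expressions. Together with \eqref{3.5} this gives \eqref{3.14}.
\end{proof}

\subsection{Efficiency of the reference hedge}

\begin{theorem}\label{t3.2}
Assume {\rm(c.1)} and {\rm(c.2)}, and let $x=v_0+\dl z$.

$1.$ The delta hedge satisfies $\lim_{\dl\to0}\dl^{-2}\sup_{\fM_\dl}\cJ(\fm,\Delta)=E(|z|+B_T)^2$.

$2.$ Suppose that $|z|+B_t>0$ a.s. for each $t>0$. Then this limit equals $E(\xi^*)^2$ if and only if $(|z|+B_T)/Z_T$ is a constant.

$3.$ If $k=0$, then $E(|z|+B_T)^2\le4E(\xi^*)^2$. The constant $4$ is the best possible, already for $d=1$, $\sg^0=1$ and $z=0$.
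\end{theorem}

\begin{proof}
1. For $\theta=\Delta$ we have $e_T=-z+\int_0^Ta_t\,dt$. The upper bound follows from $|a|\le\gamma^\dl$ and \eqref{3.3}. For the lower bound use \eqref{3.12} with all signs equal to $\epsilon_0$. Let $\dl\to0$, and then let $\wh h$ tend to the matrix of signs of $\Gamma\sg^0$.

2. Put $\bar\xi=|z|+B_T\in\Xi$. Equality of the limits means that $\bar\xi=\xi^*$. If $\bar\xi=\alpha Z_T$ with a constant $\alpha>0$, then for every $\xi\in\Xi$
\[
 E[\xi\bar\xi]=\alpha E^Q\xi\ge\alpha E^Q\bar\xi=E\bar\xi^2 ,
\]
and so $\bar\xi=\xi^*$.

Conversely, let $\bar\xi=\xi^*$. Fix $s,\ve>0$ and put $\Omega_\ve=\{|z|+B_s\ge\ve\}$. Take any $\chi$ with $|\chi|\le\ve$ and $E^Q[\chi|\cF_s]=0$. Since $E^Q[\bar\xi|\cF_t]-\nu_t=|z|+B_t$, both variables $\bar\xi\pm\chi I_{\Omega_\ve}$ belong to $\Xi$. Minimality gives
\[
 E^Q\big[(\bar\xi/Z_T)\,\chi I_{\Omega_\ve}\big]=E[\bar\xi\chi I_{\Omega_\ve}]=0 .
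\]
Hence $\bar\xi/Z_T$ is $\cF_s$-measurable on $\Omega_\ve$. Let $\ve\to0$ and then $s\to0$. By the zero-one law $\bar\xi/Z_T$ is a constant.

3. The inequality is an instance of Garsia's lemma \cite{Ga}. Indeed, $Q=P$, and
\[
 EB_T^2=2E\int_0^T\nu_t\,dB_t\le2E[\xi^*B_T],\qquad z^2+2|z|\nu_0\le2|z|E\xi^* .
\]
Adding these gives $E\bar\xi^2\le2E[\xi^*\bar\xi]$, and the Cauchy--Schwarz inequality applies.

For sharpness take $d=1$, $\sg^0=1$, $z=0$ and the claim
\[
 H=-\sum_{i<n}\Gamma_i(p)\Big(p_{t_{i+1}}-p_{t_i}+\frac T{2n}\Big),
\]
where $\Gamma_i\ge0$ is a bounded continuous function of the path up to $t_i$. It satisfies (c.2) with $v_0=0$ and $\gamma=\Gamma=-\Delta=\Gamma_i$ on $(t_i,t_{i+1}]$.

If $\xi$ belongs to $\Xi$ for $\gamma$, then $\xi+\int_0^T|\gamma-\wt\gamma|\,dt$ belongs to $\Xi$ for $\wt\gamma$. So both sides of the inequality are continuous in $(\Gamma_i)$ with respect to $L^2$. We may therefore use bounded $\cF_{t_i}$-measurable $\Gamma_i$.

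Fix $r\in(0,1)$. Let $\iota$ be the first $i$ for which $w_{t_{i+1}}-w_{t_i}$ exceeds its quantile of order $r^2$, truncated at $n-1$. Then $\{\iota\ge i\}\in\cF_{t_i}$ and $P(\iota\ge i)=r^{2i}$ for $i<n$. Choose $\Gamma_i$ so that $B_{t_{i+1}}-B_{t_i}=r^{-i}I_{\{\iota\ge i\}}$. Then
\[
 B_T=\frac{r^{-\iota}-r}{1-r},\qquad Er^{-2\iota}=(n-1)(1-r^2)+1,\qquad \nu_{t_i}\le\frac{r^{-i}}{1-r}\,I_{\{\iota\ge i\}} .
\]

Put $\xi_0=r^{-\iota}/(1-r^2)$ if $\iota<n-1$, and $\xi_0=r^{-\iota}/(1-r)$ if $\iota=n-1$. Backward induction gives $E[\xi_0|\cF_{t_i}]=r^{-i}/(1-r)$ on $\{\iota\ge i\}$. Hence for $t\in[t_i,t_{i+1}]$
\[
 \nu_t\le r^{-i}I_{\{\iota\ge i\}}+E[\nu_{t_{i+1}}|\cF_t]\le E[r^{-\iota}+\xi_0\,|\,\cF_t],
\]
that is, $r^{-\iota}+\xi_0\in\Xi$. The event $\{\iota=n-1\}$ contributes $O(1)$ to the second moment of this variable as $n\to\infty$. Consequently,
\[
 \liminf_{n\to\infty}\frac{EB_T^2}{E(\xi^*)^2}\ge\frac{(1-r)^{-2}}{\big(1+(1-r^2)^{-1}\big)^2}=\Big(\frac{1+r}{2-r^2}\Big)^2 .
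\]
The right side tends to $4$ as $r\to1$.
\end{proof}

\noindent{\bf Call option in the Black--Scholes model.}
Let $d=1$, let $\sg^0=\sg>0$ and $k$ be constants, and let $H=(X_T-K)^+$. In the basic model put
\[
 \beta_t=\sg^{-1}\big(\ln(X_t/K)-\sg^2(T-t)/2\big).
\]
This is a $Q$-Wiener process started at $\beta_0$, and
\[
 \gamma_t=\frac K{\sqrt{2\pi(T-t)}}\exp\Big(-\frac{\beta_t^2}{2(T-t)}\Big)
\]
is a positive $Q$-martingale on $[0,T)$. Hence $\nu_t=(T-t)\gamma_t$, which is the Black--Scholes vega.

The variable $B_T$ is bounded. It is not constant, since $\nu$ has a nonzero martingale part. The density $Z_T$ is either $1$ or unbounded. By Theorem \ref{t3.2}, \emph{the delta hedge of a call is not asymptotically minimax, for any strike, any constant $k$ and any $z$.}

Suppose finally that $k=0$, $z=0$ and $\beta_0=0$. Then $\nu_t\le\nu_0=K\sqrt{T/2\pi}$, so $\xi^*=\nu_0$ and the limit corridor is $D_t^*=\nu_0-\nu_t$. Since $E\gamma_t^2=K^2/(2\pi\sqrt{T^2-t^2})$, we obtain
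\[
 E(\xi^*)^2=\frac{K^2T}{2\pi},\qquad EB_T^2=2\int_0^T(T-t)E\gamma_t^2\,dt=(\pi-2)\,\frac{K^2T}{2\pi}.
\]
For this call the worst-case risk of the delta hedge is asymptotically $\pi-2$ times the minimax risk.

\end{document}
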